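\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\outdeg}{outdeg}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Dual ascent with unreliable directed edges]{A short convergence proof for asynchronous dual ascent with unreliable directed communications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Pang's convergence theorem for distributed dual ascent on directed graphs with unreliable communications. The decrease of the dual objective over a window of iterations bounds the diameter of the local estimates, and one subgradient inequality then bounds the distance to the optimal value. No compactness argument is used. We also remove two hypotheses of the original theorem, and show that under the original hypotheses the rate is $O(1/k)$.
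\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $G=(V,E)$ be a strongly connected directed graph with $n$ nodes, in which node $i$ holds a point $\bar x_i\in\R^m$ and a proper closed convex function $f_i:\R^m\to\R\cup\{\infty\}$. The nodes wish to solve
\begin{equation}\label{eq:primal}
\min_{x\in\R^m}\ \sum_{i\in V}\Big[f_i(x)+\frac12\|x-\bar x_i\|^2\Big]
\end{equation}
using messages that travel along the edges and may fail to arrive. When every $f_i$ vanishes, this is the averaged consensus problem.

Bof, Carli and Schenato \cite{BCS17} solved that special case asynchronously by combining ratio consensus \cite{BBT10} with running sums \cite{HVDG16}. Pang \cite{Pan18c} extended their method to \eqref{eq:primal} by adding a proximal step taken from Dykstra's algorithm \cite{Dyk83}, which he had earlier adapted to undirected graphs \cite{Pan18a}. His main result \cite[Theorem 3.3]{Pan18c} says that the dual objective decreases to its optimal value. It assumes that each operation recurs within a bounded number of iterations, that the node weights stay away from zero, and that the dual iterates are bounded.

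The only proof of this theorem that we know of is the original one. It factors the communication steps into two auxiliary operations on an extra index, and updates the multipliers of the consensus constraints through each of them. It then bounds the primal iterates by a duality gap, extracts a convergent subsequence of blocks of consecutive iterates, and analyzes the limiting block case by case. An optimality criterion for block coordinate minimization finishes the argument.

\subsection{Contributions of this paper}

We replace these steps by two short lemmas and one inequality. Each operation moves weights between points of $\R^m$, and the dual objective drops by at least the quadratic cost of these moves (Lemma \ref{lem:descent}). So a small drop over a window of iterations forces all the points to be close together (Lemma \ref{lem:diam}). The subgradient inequality then compares the current value with the value at an \emph{arbitrary} dual point (Theorem \ref{thm:main}). This needs no limit points, no primal or dual solution, and no updates of consensus multipliers.

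Apart from the comparison with \cite{Pan18c} in Section \ref{sec:alg}, the proof refers to no other paper. A few more lines remove the assumption of bounded dual iterates and give primal convergence without quoting strong duality. Section \ref{sec:further}, which the main proof does not use, removes the assumption on the weights and proves the $O(1/k)$ rate seen in the experiments of \cite{Pan18c}.

Several ingredients come from earlier work. The algorithm and its potential function are from \cite{Pan18c}. The closest analysis is in the sequel \cite{Pan18d}, which proves linear convergence when every $f_i$ has a Lipschitz gradient. That paper already centers the estimates at their weighted mean, relates the dual decrease to distances between iterates, and applies the subgradient inequality against a dual minimizer. It relies on strong convexity of the $f_i^*$, so it does not cover the theorem considered here. Bounding the remaining gap by the recent decrease is a standard plan for block coordinate methods \cite{BT13,HWRL17}. Our treatment of unbounded dual iterates and of primal convergence follows Boyle and Dykstra \cite{BD86} and Gaffke and Mathar \cite{GM89}.

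\section{Algorithm derivation and description}\label{sec:alg}

In this section, we recall the dual problem and the algorithm of \cite{Pan18c}, and eliminate the consensus multipliers.

Let $\bar m=\frac1n\sum_i\bar x_i$. Sums over $i$ run over $V$, and sums over $\alpha$ run over $V\cup E$. Consider tuples $T=(s,x,z)$ of weights $s_\alpha\ge0$ and points $x_\alpha\in\R^m$ for $\alpha\in V\cup E$, and dual variables $z_i\in\R^m$ for $i\in V$. Define
\[
\Val(T):=\sum_i f_i^*(z_i)+\sum_\alpha\frac{s_\alpha}{2}\|x_\alpha\|^2 .
\]
Let $F$ be the set of pairs $\{i,e\}$ in which $i$ is an endpoint of the edge $e$. For $\beta\in F$, let $H_\beta\subset[\R^m]^{V\cup E}$ be the subspace on which the two blocks indexed by $\beta$ agree. For fixed weights with sum $n$, the dual problem \cite[(2.5)]{Pan18c} is
\begin{equation}\label{eq:dual}
\begin{aligned}
\inf_{x,\,z,\,\{\mathbf z_\beta\}}\quad&\Val(s,x,z)\\
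\text{s.t.}\quad&s_\alpha x_\alpha=s_\alpha\bar m-z_\alpha-\sum_{\beta\in F}[\mathbf z_\beta]_\alpha\quad\text{for all }\alpha\in V\cup E,\\
&\mathbf z_\beta\in H_\beta^\perp\quad\text{for all }\beta\in F,
\end{aligned}
\end{equation}
where $z_\alpha:=0$ for $\alpha\notin V$. Set
\[
c(z):=\bar m-\frac1n\sum_i z_i,\qquad
D(z):=\sum_i f_i^*(z_i)+\frac n2\|c(z)\|^2,\qquad D^*:=\inf D .
\]

\begin{prop}\label{prop:dual}
(Reduced dual) Suppose $\sum_\alpha s_\alpha=n$. A pair $(x,z)$ is feasible in \eqref{eq:dual} for some $\{\mathbf z_\beta\}$ if and only if
\begin{equation}\label{eq:conserve}
\sum_\alpha s_\alpha x_\alpha+\sum_i z_i=n\bar m,
\end{equation}
that is, if and only if $c(z)$ is the weighted mean of the $x_\alpha$. In that case,
\begin{equation}\label{eq:split}
\Val(T)=D(z)+\sum_\alpha\frac{s_\alpha}{2}\|x_\alpha-c(z)\|^2 .
\end{equation}
The optimal value of \eqref{eq:dual} is $D^*$, whatever the weights are.
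\end{prop}

\begin{proof}
Since $G$ is connected, $\sum_\beta H_\beta^\perp=(\bigcap_\beta H_\beta)^\perp$ consists of the vectors whose blocks sum to zero. This gives the first claim. Formula \eqref{eq:split} is the expansion of a sum of squares about its mean. Its last sum vanishes for the feasible choice $x_\alpha=c(z)$, which gives the last claim.
\end{proof}

We now state the algorithm. A superscript $+$ marks the value after an operation, and variables that are not mentioned keep their values.

\begin{alg}\label{alg:main}
(Algorithms 2.3 and 2.4 of \cite{Pan18c}) Start with $s_i=1$ and $z_i=0$ for $i\in V$, with $s_e=0$ for $e\in E$, and with any points $x_\alpha$ such that $\sum_i x_i=n\bar m$. Call this tuple $T^0$. Iteration $k\ge1$ obtains $T^k=(s^k,x^k,z^k)$ from $T^{k-1}$ by one of the following operations.
\begin{itemize}
\item[$A$] (Node $i$ sends) Let $s_i^+=s_i/(\outdeg(i)+1)$. For each edge $e$ leaving $i$, let
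\[
s_e^+=s_e+s_i^+,\qquad s_e^+x_e^+=s_ex_e+s_i^+x_i .
\]
\item[$B$] (Node $j$ receives along $e=(i,j)$) Let
\[
s_j^+=s_j+s_e,\qquad s_j^+x_j^+=s_jx_j+s_ex_e,\qquad s_e^+=0 .
\]
\item[$C$] (Node $j$ takes a proximal step) Let
\[
z_j^+=\argmin_{\zeta\in\R^m}\Big[f_j^*(\zeta)+\frac1{2s_j}\|s_jx_j+z_j-\zeta\|^2\Big],
\qquad s_jx_j^+=s_jx_j+z_j-z_j^+ .
\]
\end{itemize}
\end{alg}

The node weights stay positive, so the operations are well defined. Each of them preserves $\sum_\alpha s_\alpha=n$ and \eqref{eq:conserve}, so Proposition \ref{prop:dual} applies to every $T^k$. The optimality condition in operation $C$ is
\begin{equation}\label{eq:subgrad}
x_j^+\in\partial f_j^*(z_j^+).
\end{equation}

\begin{rem}
(Notation in \cite{Pan18c}) That paper works with $y_\alpha=s_\alpha x_\alpha$, and stores $(y_e,s_e)$ as the difference between the running sums sent and received along $e$. The point $x_e$ is immaterial when $s_e=0$, and we let it keep its last value. Our $z_i$ is the only block of the vector $\mathbf z_i$ there that can be nonzero. The constraints $\mathbf z_\beta\in H_\beta^\perp$ appear there as indicator functions, which contribute zero to $\Val(T^k)$. The dual problem is written there with $x_\alpha$ substituted out, and the form \eqref{eq:dual} gives the terms with $s_\alpha=0$ their meaning as constraints. The same reading applies to the auxiliary index $r$ of weight zero in \cite[(2.4)]{Pan18c}. Adjoining $r$ changes neither Proposition \ref{prop:dual} nor its proof.
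\end{rem}

\section{Convergence analysis}

In this section, we show that $v_k:=\Val(T^k)$ decreases to $D^*$, and then deduce the convergence of the primal iterates.

\subsection{Operations $A$, $B$ and $C$}

We view each operation as a list of \emph{moves} $(t,a,b)$, each of which carries a weight $t\ge0$ from a point $a$ to a point $b$:
\[
\begin{array}{ll}
A:&(s_i^+,x_i,x_e^+)\text{ and }(s_e,x_e,x_e^+)\text{ for each edge $e$ leaving $i$},\\[2pt]
B:&(s_j,x_j,x_j^+)\text{ and }(s_e,x_e,x_j^+),\\[2pt]
C:&(s_j,x_j,x_j^+).
\end{array}
\]

\begin{lem}\label{lem:descent}
(Descent) Each operation satisfies
\[
\Val(T)\ge\Val(T^+)+\sum_{\text{moves}}\frac t2\|a-b\|^2 .
\]
\end{lem}

\begin{proof}
The quadratic part of $\Val$ drops by
\[
\sum_{\text{moves}}\frac t2\big(\|a\|^2-\|b\|^2\big)
=\sum_{\text{moves}}\frac t2\|a-b\|^2+\sum_{\text{moves}}\langle b,t(a-b)\rangle .
\]
In $A$ and $B$, the variable $z$ is unchanged, and the last sum vanishes because each destination is the weighted mean of the two points moved to it. In $C$, the last sum is $\langle x_j^+,z_j^+-z_j\rangle$, and \eqref{eq:subgrad} gives $f_j^*(z_j)+\langle x_j^+,z_j^+-z_j\rangle\ge f_j^*(z_j^+)$.
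\end{proof}

\subsection{Convergence result}

We keep two of the three hypotheses of \cite[Theorem 3.3]{Pan18c}. Proposition \ref{prop:weights} will show that the first implies the second.

\begin{assu}\label{assu}
There are $K\in\mathbb N$ and $\bar\epsilon>0$ such that:
\begin{enumerate}
\item Any $K$ consecutive iterations include operations $A$ and $C$ at every node and operation $B$ on every edge.
\item $s_i^k\ge\bar\epsilon$ for all $i\in V$ and $k\ge0$.
\end{enumerate}
\end{assu}

For $k\ge K$, every node has performed operation $C$, so $v_k$ is finite. For $k\ge3K$, define
\[
\eta_k:=\sqrt{2(v_{k-2K}-v_k)/\bar\epsilon}\qquad\text{and}\qquad d_k:=2n(K+1)\eta_k .
\]

\begin{lem}\label{lem:diam}
(Approximate consensus) Suppose Assumption \ref{assu} holds. Fix $k\ge3K$, and let $X_i:=\{x_i^l:k-2K\le l\le k\}$. Then the set
\[
X:=\bigcup_{i\in V}X_i\ \cup\ \{x_e^k:e\in E\}
\]
has diameter at most $d_k$.
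\end{lem}

\begin{proof}
Consider the window of iterations $k-2K+1,\dots,k$. By Lemma \ref{lem:descent}, each move in the window with $t\ge\bar\epsilon$ has $\|a-b\|\le\eta_k$. The point $x_i$ changes only through such moves, so $X_i$ has diameter at most $2K\eta_k$.

Let $e=(i,j)\in E$, and pick an iteration in the first half of the window at which $i$ sends. From then until the end of the window, $x_e$ is within $\eta_k$ of $X_i$. Indeed, $x_e$ changes only when $i$ sends, and each send includes the move $(s_i^+,x_i,x_e^+)$ with $s_i^+\ge\bar\epsilon$. The first operation $B$ on $e$ after the chosen send also lies in the window. It has $s_e\ge\bar\epsilon$, and it moves this weight from $x_e$ to a point of $X_j$. So some point of $X_i$ is within $2\eta_k$ of some point of $X_j$.

Any two nodes are joined by a path with at most $n$ nodes, so $\bigcup_iX_i$ has diameter at most $2Kn\eta_k+2(n-1)\eta_k$. Adjoining the points $x_e^k$ adds at most $2\eta_k$.
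\end{proof}

\begin{thm}\label{thm:main}
(Convergence of the dual objective) Suppose Assumption \ref{assu} holds. Then $\{\Val(T^k)\}_k$ is nonincreasing and converges to the optimal value $D^*$ of \eqref{eq:dual}.
\end{thm}

\begin{proof}
By Lemma \ref{lem:descent} and \eqref{eq:split}, the sequence $\{v_k\}$ is nonincreasing, with a limit $v_\infty\ge D^*$. It remains to show that $v_\infty\le D(w)$ for every $w\in[\R^m]^V$. We may assume $v_\infty>-\infty$, and then telescoping gives $\sum_kd_k^2<\infty$.

Let $k\ge3K$ and $c^k:=c(z^k)$. Let $u_i^k$ be the value of $x_i$ just after the last operation $C$ at node $i$ up to iteration $k$. Since $z_i$ has not changed since then, \eqref{eq:subgrad} gives $u_i^k\in\partial f_i^*(z_i^k)$. The gradient of $\frac n2\|c(z)\|^2$ with respect to $z_i$ is $-c(z)$, so $(u_i^k-c^k)_{i\in V}$ is a subgradient of $D$ at $z^k$.

The points $u_i^k$ and $x_\alpha^k$ lie in the set $X$ of Lemma \ref{lem:diam}, and the weighted mean $c^k$ lies in the convex hull of $X$. So all these points are within $d_k$ of $c^k$. Writing $\|w\|_1:=\sum_i\|w_i\|$, we get
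\begin{equation}\label{eq:key}
\begin{aligned}
v_k\overset{\eqref{eq:split}}{\le}D(z^k)+\frac n2d_k^2
&\le D(w)+\sum_i\langle u_i^k-c^k,z_i^k-w_i\rangle+\frac n2d_k^2\\
&\le D(w)+d_k\|z^k-w\|_1+\frac n2d_k^2 .
\end{aligned}
\end{equation}
If $\{z^k\}$ is bounded, letting $k\to\infty$ gives $v_\infty\le D(w)$. \emph{This completes the proof of \cite[Theorem 3.3]{Pan18c}.}

Now drop the boundedness assumption. Operation $C$ changes $z_j$ by $s_j(x_j-x_j^+)$, so $\|z^k-z^{k-1}\|_1\le nd_k$. The Cauchy--Schwarz inequality gives $\|z^k\|_1=O(\sqrt k)$. Also $\liminf_k\sqrt k\,d_k=0$, because $\sum_kd_k^2$ converges and $\sum_k1/k$ does not. Hence
\begin{equation}\label{eq:liminf}
\liminf_{k\to\infty}d_k\|z^k\|_1=0,
\end{equation}
and \eqref{eq:key} again gives $v_\infty\le D(w)$.
\end{proof}

We now recover the primal statement that follows the theorem in \cite{Pan18c}. Up to an additive constant, the objective of \eqref{eq:primal} is
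\[
P(x):=\sum_if_i(x)+q(x),\qquad\text{where }q(x):=\frac n2\|x\|^2-n\langle\bar m,x\rangle .
\]
We call \eqref{eq:primal} feasible if $P$ is finite somewhere. In that case $P$ has a unique minimizer $x^*$.

\begin{cor}\label{cor:primal}
(Convergence to the primal minimizer) Suppose Assumption \ref{assu} holds and \eqref{eq:primal} is feasible. Then $D^*=-P(x^*)$, and $x_i^k\to x^*$ for all $i\in V$.
\end{cor}

\begin{proof}
The Fenchel--Young inequality gives
\begin{equation}\label{eq:gap}
\begin{aligned}
v_k+P(x^*)&\ge\sum_i\langle z_i^k,x^*\rangle+q(x^*)+\sum_\alpha\frac{s_\alpha^k}{2}\|x_\alpha^k\|^2\\
&\overset{\eqref{eq:conserve}}{=}\sum_\alpha\frac{s_\alpha^k}{2}\|x_\alpha^k-x^*\|^2 .
\end{aligned}
\end{equation}
So $D^*+P(x^*)\ge0$, and the weighted means $c^k$ are bounded. Since $s_i^k\ge\bar\epsilon$ and $v_k\to D^*$, it suffices to show that $D^*+P(x^*)\le0$.

From $u_i^k\in\partial f_i^*(z_i^k)$ we have $f_i(u_i^k)+f_i^*(z_i^k)=\langle u_i^k,z_i^k\rangle$. Together with $\sum_iz_i^k=n(\bar m-c^k)$, this gives
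\[
D(z^k)+\sum_if_i(u_i^k)+q(c^k)=\sum_i\langle u_i^k-c^k,z_i^k\rangle\le d_k\|z^k\|_1 .
\]
By \eqref{eq:liminf}, there is a subsequence along which the right side tends to $0$ and $c^k$ tends to some $\tilde x$. Along it, $u_i^k\to\tilde x$ for each $i$. Since $D(z^k)\ge D^*$ and the $f_i$ are closed, we get $D^*+P(x^*)\le D^*+P(\tilde x)\le0$.
\end{proof}

\section{Further results}\label{sec:further}

We first show that Theorem \ref{thm:main} and Corollary \ref{cor:primal} need only part (1) of Assumption \ref{assu}. The argument is the usual one for ratio consensus; compare \cite{BBT10,NO15}.

\begin{prop}\label{prop:weights}
(Lower bound on the weights) Assumption \ref{assu}(1) implies Assumption \ref{assu}(2) with $\bar\epsilon=\theta^{N}$, where $\theta=1/(1+\max_i\outdeg(i))$ and $N=2Kn$.
\end{prop}

\begin{proof}
Each operation multiplies the vector $s$ by a nonnegative matrix whose nonzero entries are at least $\theta$. A node always retains part of its weight, so $s_j^k\ge\theta^k$, which settles the case $k\le N$.

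Within $K$ iterations, a node passes part of its weight to each outgoing edge. An edge holds its weight until it passes it to its head, which also happens within $K$ iterations. By strong connectivity, the product of any $N$ consecutive matrices therefore has a positive $(j,\alpha)$ entry for all $j\in V$ and $\alpha\in V\cup E$. Such an entry is at least $\theta^N$. So for $k>N$, we have $s_j^k\ge\theta^N\sum_\alpha s_\alpha^{k-N}=n\theta^N$.
\end{proof}

In contrast, boundedness of the dual iterates can fail, so Theorem \ref{thm:main} is strictly more general than \cite[Theorem 3.3]{Pan18c}.

\begin{exa}
(Unbounded dual iterates) Let $G$ be a cycle on two nodes, and let $m=1$. Let $f_1(x)=-\sqrt x$ for $x\ge0$ and $f_1(x)=\infty$ otherwise, and let $f_2$ be the indicator function of $(-\infty,0]$. Then $x^*=0$. Under Assumption \ref{assu}(1), Corollary \ref{cor:primal} gives $u_1^k\to0$. Since $z_1^k\in\partial f_1(u_1^k)$, we have $u_1^k>0$ and $z_1^k=-\frac12(u_1^k)^{-1/2}\to-\infty$.
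\end{exa}

When the dual iterates are bounded, \eqref{eq:key} gives a rate through a recurrence familiar from block coordinate descent \cite{BT13,HWRL17}. For undirected graphs, the same rate is proved in \cite{Pan18b}.

\begin{cor}
(Rate of convergence) Suppose Assumption \ref{assu}(1) holds, \eqref{eq:primal} is feasible, and $\{z^k\}$ is bounded. Then $v_k-D^*=O(1/k)$, and $\|x_i^k-x^*\|^2=O(1/k)$ for all $i\in V$.
\end{cor}

\begin{proof}
Let $g_k:=v_k-D^*$ and $R:=\sup_{k,l}\|z^k-z^l\|_1$. Put $w=z^l$ in \eqref{eq:key} and let $l\to\infty$. Since $D(z^l)\le v_l\to D^*$, we get $g_k\le Rd_k+\frac n2d_k^2$. As $\{d_k\}$ is bounded, there is an $M>0$ such that
\[
g_k^2\le M(g_{k-2K}-g_k)\quad\text{for all }k\ge3K .
\]
So $a_p:=g_{(2p+1)K}$ satisfies $a_{p-1}\ge a_p(1+a_p/M)$ for $p\ge1$. As long as $a_p>0$, this gives
\[
\frac1{a_p}-\frac1{a_{p-1}}\ge\frac1{M+a_p}\ge\frac1{M+a_0}.
\]
Hence $a_p\le(M+a_0)/p$. The claims follow from the monotonicity of $\{g_k\}$ and from \eqref{eq:gap}, whose left side is $g_k$.
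\end{proof}

If every $f_i$ is finite on $\R^m$, then $\partial f_i$ is bounded on bounded sets. Since $z_i^k\in\partial f_i(u_i^k)$ and $u_i^k\to x^*$, the dual iterates are then bounded. So the rate applies to both classes of test functions in \cite[Section 4]{Pan18c}.

\section{Conclusion}

The proof uses three facts about Algorithm \ref{alg:main}: the conservation law \eqref{eq:conserve}, the optimality condition \eqref{eq:subgrad}, and the regular transfer of a weight of at least $\bar\epsilon$ across each edge. They lead to the single estimate \eqref{eq:key}, which gives both convergence and the rate. We have not obtained a rate for the case of unbounded dual iterates.

\begin{thebibliography}{HWRL17}

\bibitem[BBT{$^+$}10]{BBT10} F. B\'en\'ezit, V. Blondel, P. Thiran, J. Tsitsiklis, and M. Vetterli, \emph{Weighted gossip: Distributed averaging using non-doubly stochastic matrices}, Proc. IEEE Int. Symp. Information Theory, 2010, pp.~1753--1757.

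\bibitem[BCS17]{BCS17} N. Bof, R. Carli, and L. Schenato, \emph{Average consensus with asynchronous updates and unreliable communication}, Proc. 20th IFAC World Congress, 2017, pp.~601--606.

\bibitem[BD86]{BD86} J.P. Boyle and R.L. Dykstra, \emph{A method for finding projections onto the intersection of convex sets in Hilbert spaces}, Advances in Order Restricted Statistical Inference, Lecture Notes in Statistics, vol.~37, Springer, 1986, pp.~28--47.

\bibitem[BT13]{BT13} A. Beck and L. Tetruashvili, \emph{On the convergence of block coordinate descent type methods}, SIAM J. Optim. \textbf{23} (2013), 2037--2060.

\bibitem[Dyk83]{Dyk83} R.L. Dykstra, \emph{An algorithm for restricted least squares regression}, J. Amer. Statist. Assoc. \textbf{78} (1983), 837--842.

\bibitem[GM89]{GM89} N. Gaffke and R. Mathar, \emph{A cyclic projection algorithm via duality}, Metrika \textbf{36} (1989), 29--54.

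\bibitem[HVDG16]{HVDG16} C.N. Hadjicostis, N.H. Vaidya, and A.D. Dom\'inguez-Garc\'ia, \emph{Robust distributed average consensus via exchange of running sums}, IEEE Trans. Automat. Control \textbf{61} (2016), 1492--1507.

\bibitem[HWRL17]{HWRL17} M. Hong, X. Wang, M. Razaviyayn, and Z.-Q. Luo, \emph{Iteration complexity analysis of block coordinate descent methods}, Math. Program. \textbf{163} (2017), 85--114.

\bibitem[NO15]{NO15} A. Nedi\'c and A. Olshevsky, \emph{Distributed optimization over time-varying directed graphs}, IEEE Trans. Automat. Control \textbf{60} (2015), 601--615.

\bibitem[Pan18a]{Pan18a} C.H.J. Pang, \emph{Distributed deterministic asynchronous algorithms in time-varying graphs through Dykstra splitting}, arXiv:1804.11223, 2018.

\bibitem[Pan18b]{Pan18b} C.H.J. Pang, \emph{Linear and sublinear convergence rates for a subdifferentiable distributed deterministic asynchronous Dykstra's algorithm}, arXiv:1807.00110, 2018.

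\bibitem[Pan18c]{Pan18c} C.H.J. Pang, \emph{A dual ascent algorithm for asynchronous distributed optimization with unreliable directed communications}, arXiv:1809.09516, 2018.

\bibitem[Pan18d]{Pan18d} C.H.J. Pang, \emph{Linear convergence of a dual optimization formulation for distributed optimization on directed graphs with unreliable communications}, arXiv:1811.11380, 2018.

\end{thebibliography}

\end{document}
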